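# Cellwise Gaussianity and Relative False Alarm Control for VAMP Deep Unfolding with Partial Fourier Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Han, Wang, Li and Zhang showed that the empirical distribution of the error term in vector AMP deep unfolding (VAMP-DU) has a Gaussian limit for rotationally invariant observation matrices. That result does not cover the partial Fourier matrices used in radar, and it does not control false alarm rates that tend to zero. We prove a finite-sample theorem that does both. For every deterministic partial Fourier matrix with sampling ratio bounded below and peak sidelobe level at most $\mu$, where $\mu\ge N^{-1/2}$, the errors in any fixed number of cells are within $\mu^{1/3}$ of independent complex Gaussian variables, up to logarithmic factors. The exponent does not depend on the number of layers. General circulant and unitarily invariant Gram matrices are also covered. We then give a threshold whose false alarm rate is correct in relative error, for typical frequency sets down to $P_{\rm fa}=\exp(-N^{c'})$ with $c'>0$, and a Poisson law for the number of false alarms in a scan. For partial Fourier matrices, asymptotic Gaussianity in all layers holds if and only if the peak sidelobe level tends to zero.**

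## I. INTRODUCTION

A compressed sensing (CS) radar reconstructs a sparse scene $x$ from fewer samples than there are cells, and compares a test statistic $r$ with a threshold in each cell. To meet a prescribed false alarm rate $P_{\rm fa}$, one needs the law of the error term $w=r-x$. The detectors in [1]–[3] all take this law to be Gaussian.

The parameter convergence radar detector (PCRD) of Zhang et al. [1] obtains $r$ from VAMP-DU [4]. Its basis is [1, Theorem 1], whose proof gives a Gaussian limit for the empirical distribution of $w$ when the right singular vectors of the observation matrix are Haar distributed. Two gaps remain. A stepped-frequency radar, including the one simulated in [1], uses a partial Fourier matrix. Also, empirical convergence ignores any vanishing fraction of the cells, and at small $P_{\rm fa}$ the false alarms are such a fraction. The related analyses are of two types.

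The first type assumes rotational invariance. State evolution (SE) was proved for real matrices in [5] and complex matrices in [6]. Cademartori and Rush [7] proved concentration of empirical averages. Çakmak et al. [8] constructed a finite-sample Gaussian coupling, with moment bounds of every fixed order, for an algorithm whose coefficients are set to their SE values. These proofs rely on the randomness of the matrix.

The second type concerns structured matrices. SE for partial Fourier matrices was proposed in [9], and universality theorems were proved in [10]–[13]. The closest result is that of Dudeja, Sen and Lu [11]. It treats randomly signed deterministic matrices for which the powers of the Gram matrix are entrywise within $N^{-1/2+o(1)}$ of scalar matrices. These theorems give limits of empirical averages and no relative tail bounds. Quantitative results exist for matrices with independent entries [14] and for random rank-one measurements [15]. We know of no cellwise relative tail bound for VAMP with a deterministic matrix.

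We make two contributions. First, we prove cellwise Gaussianity with a polynomial rate and a stretched-exponential failure probability, in both the Fourier and the Haar model. The algorithm is analyzed as implemented, with soft thresholds and data-dependent coefficients. For partial Fourier matrices, the sidelobe level may tend to zero arbitrarily slowly, and this condition is necessary.

Second, we give a detector whose achieved false alarm rate is $P_{\rm fa}(1+o(1))$ even when $P_{\rm fa}$ is far below $1/N$.

Our route from concentration of gradients to normal tails is due to Chatterjee [16], Ledoux, Nourdin and Peccati [17], and Fang and Koike [18]. The main new ingredient is a delocalization estimate for the Jacobian of the network (Lemmas 2 and 3).

Section II gives the model. Section III proves the Gaussian approximation, Section IV analyzes the detector, and Section V concludes.

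## II. PROBLEM FORMULATION

The received signal is
$$y=Ax+n,\qquad A\in\mathbb C^{M\times N},\qquad n\sim\mathcal{CN}(0,2\sigma^2I),\tag{1}$$
where $\sigma>0$ and $A,x,n$ are independent. We write $j$ for the imaginary unit and assume the following.

**(A1)** The $x_i$ are i.i.d., $|x_i|\le a_{\max}$, and $jx_i$ has the same law as $x_i$.

**(A2)** $H=A^{\mathsf H}A=V^{\mathsf H}\Lambda V$, where $\Lambda$ is a deterministic diagonal matrix whose diagonal entries lie in $[0,1]$ and have average at least $c_0>0$. Moreover, one of the following holds:

- **(F)** $V$ is the unitary Fourier matrix of an abelian group of order $N$;
- **(H)** $V$ is a Haar unitary matrix.

The scenes simulated in [1], at a given signal density, satisfy (A1). Case (F) includes multidimensional DFT and Walsh–Hadamard matrices. Case (H) is the complex counterpart of the hypothesis in [1].

Let $R_\nu=\nu(H+\nu I)^{-1}$. In case (H), put $\mu=N^{-1/2}$. In case (F), put
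$$\mu=\max\Big\{N^{-1/2},\ \sup_{\nu>0}\max_{i\ne i'}|(R_\nu)_{ii'}|,\ \sup_{\nu>0}\max_{i\ne i'}|(R_\nu^2)_{ii'}|\Big\}.\tag{2}$$
For a partial Fourier matrix, $H$ is a projection and $R_\nu=I-H/(1+\nu)$. Hence $\mu\le\max\{N^{-1/2},\mathrm{PSL}\}$, where $\mathrm{PSL}=\max_{i\neq i'}|H_{ii'}|/H_{ii}$ is the peak sidelobe level.

We identify $\mathbb C^N$ with $\mathbb R^{2N}$ and use the same letter for a complex matrix and its real form. The index $i$ denotes a cell, and $a,b$ denote real coordinates. The normalized trace is $\langle\cdot\rangle$.

VAMP-DU has layers $k=0,\dots,K$ and fixed trained parameters $\gamma_{wk},\lambda_k>0$. We start it from $s^0=0$ and a fixed $\gamma_{10}>0$. Eliminating the LMMSE estimate from [1, Algorithm 2] gives
$$r^k=W_ks^k+B_ky,\qquad s^{k+1}=f_k(r^k),\tag{3}$$
where $f_k$ acts on each real coordinate and
$$W_k=\frac{R_{\nu_k}-\beta_kI}{1-\beta_k},\quad B_k=\frac{(H+\nu_kI)^{-1}A^\top}{1-\beta_k},\quad f_k(t)=\frac{\operatorname{sgn}(t)(|t|-\theta_k)_+-\alpha_kt}{1-\alpha_k}.$$
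The scalars are
$$\nu_k=\frac{\gamma_{1k}}{\gamma_{wk}},\quad\beta_k=\langle R_{\nu_k}\rangle,\quad\gamma_{2k}=\gamma_{1k}\frac{1-\beta_k}{\beta_k},\quad\theta_k=\frac{\lambda_k}{\sqrt{\gamma_{2k}}},\quad\gamma_{1,k+1}=\gamma_{2k}\frac{1-\alpha_k}{\alpha_k}.$$
Note that $B_kA=I-W_k$ and $\langle W_k\rangle=0$. The algorithm sets $\alpha_k$ equal to
$$\hat\alpha_k=\tfrac1{2N}\#\{a:|r^k_a|>\theta_k\}.\tag{4}$$
If this is $0$ or $1$, later outputs may be defined arbitrarily. The error term is $w^k=r^k-x$.

To define SE, let $\mathsf X=\operatorname{Re}x_1$, let $\mathsf Z\sim\mathcal N(0,1)$ be independent of it, and let $\psi_0=\mathbb E\mathsf X^2$. A bar marks a quantity computed with $\alpha_l=\bar\alpha_l$ for all $l$. Set
$$\begin{aligned}\tau_k&=\langle\bar W_k^2\rangle\psi_k+\sigma^2\langle\bar B_k\bar B_k^\top\rangle,&\mathsf R_k&=\mathsf X+\sqrt{\tau_k}\,\mathsf Z,\\ \bar\alpha_k&=\mathbb P(|\mathsf R_k|>\bar\theta_k),&\psi_{k+1}&=\mathbb E(\bar f_k(\mathsf R_k)-\mathsf X)^2.\end{aligned}\tag{5}$$

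Throughout, exponents $c$ depend only on $K$. Constants $C$ depend only on $K,a_{\max},\sigma,c_0,\gamma_{10}$ and the trained parameters. Both may change from line to line.

Since $\|A\|\le1$, we have $\tau_k\ge\sigma^2\langle(I-\bar W_k)^2\rangle\ge\sigma^2$. Also, $\beta_k\ge\nu_k/(1+\nu_k)$ and $1-\beta_k\ge c_0/(1+\nu_k)$. By induction, $\bar\nu_k,\bar\theta_k,\tau_k\in[1/C,C]$, and $\bar\alpha_k\in[2\kappa,1-2\kappa]$ for some $\kappa\in[1/C,1/4]$.

## III. CELLWISE ERROR TERM DISTRIBUTION

*Theorem 1.* Assume (A1) and (A2). There are $C$ and $c$ with the following property. Let $k\le K$, let $S$ be a nonempty set of cells, and let $p\ge p_0:=2+\ln(1/\mu)$ satisfy
$$\Delta:=C\,|S|\,p^{c}\mu^{1/3}\le1.$$
Then, on an extension of the probability space, there is $Z\sim\mathcal{CN}(0,2\tau_kI_{|S|})$, independent of $(x_S,H)$, such that
$$\mathbb P\big(\|w^k_S-Z\|>\Delta\big)\le e^{-p}.\tag{6}$$

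*Proof.* The argument has two steps.

Step 1: We prescribe the coefficients $\alpha_k$ and obtain a Gaussian approximation for the resulting recursion.

Step 2: We show that the data-dependent choice (4) changes each coordinate only slightly.

### A. Step 1: A Recursion with Prescribed Coefficients

For a random variable or vector $Y$, let $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. We write $Y\prec t$, or $Y=O_\prec(t)$, if
$$\|Y\|_{L^p}\le Cp^ct\quad\text{for all }p\ge p_0.$$
This relation is multiplicative, by Hölder's inequality. A uniform bound of this kind is preserved by sums of $Cp_0^c$ terms and by maxima of $C\mu^{-c}$ terms. It implies $\mathbb P(\|Y\|>eCp^ct)\le e^{-p}$.

We first move part of the noise into the scene. Let $\sigma_0^2=\sigma^2/2$. The algorithm uses $n$ only through $A^\top n$, which is $\mathcal N(0,\sigma^2H)$ given $A$. We may therefore write
$$A^\top n=Hz+(\sigma^2H-\sigma_0^2H^2)^{1/2}h,$$
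where $z\sim\mathcal N(0,\sigma_0^2I_{2N})$, $h\sim\mathcal N(0,I_{2N})$, $x$ and $V$ are independent.

Put $\xi=x+z$. By Fact 4 in Appendix A, $\xi_i=\Psi(g_i)$ for a standard Gaussian vector $g\in\mathbb R^{2N}$. Here $\Psi$ is a diffeomorphism of $\mathbb R^2$ that commutes with $j$ and has bounded first and second derivatives. Let $\zeta=(g,h)$.

For $\mu^{1/3}\le\epsilon\le\kappa$, let $\mathcal B_\epsilon$ be the set of $\alpha=(\alpha_0,\dots,\alpha_{K-1})$ with $\|\alpha-\bar\alpha\|_\infty\le\epsilon$. For deterministic $\alpha\in\mathcal B_\epsilon$, recursion (3) becomes
$$r^k=\xi+\omega^k,\qquad\omega^k=W_ku^k+G_kh,\qquad u^k=f_{k-1}(r^{k-1})-\xi,\tag{7}$$
with $f_{-1}=0$ and $G_k=(1-\beta_k)^{-1}(H+\nu_kI)^{-1}(\sigma^2H-\sigma_0^2H^2)^{1/2}$. In particular,
$$G_k^2=\sigma^2B_kB_k^\top-\sigma_0^2(I-W_k)^2,\qquad B_kB_k^\top=\frac{R_{\nu_k}-R_{\nu_k}^2}{\nu_k(1-\beta_k)^2}.\tag{8}$$

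All iterates are odd, $C$-Lipschitz functions of $\zeta$. The quantities $W_k,G_k,\theta_k$ are $C$-Lipschitz in $\alpha$, and $f_k(t)$ is $C(1+|t|)$-Lipschitz in $\alpha$. By induction,
$$\|r^k(\alpha)-r^k(\alpha')\|+\|s^k(\alpha)-s^k(\alpha')\|\le C\|\alpha-\alpha'\|_\infty(\sqrt N+\|\zeta\|).\tag{9}$$

The recursion also has a symmetry. Let $\mathcal G$ be the group generated by multiplication by $j$ and by translations of the cells (cyclic shifts in case (H)). It is an abelian group of signed permutation matrices. For any $a,b$, some $\Pi\in\mathcal G$ satisfies $\Pi e_a=e_b$.

For $\Pi\in\mathcal G$, the substitution $(g,h,H)\mapsto(\Pi g,\Pi h,\Pi H\Pi^\top)$ preserves the joint law. Call a vector $v$ or a matrix $U$ *covariant* if each such substitution sends it to $\Pi v$ or $\Pi U\Pi^\top$. The iterates are covariant. So are functions of $H$, and matrices $\operatorname{diag}(\chi(r^k))$ with $\chi$ even.

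If $U$ is covariant, then $(\mathbb EU)\Pi$ commutes with $\mathcal G$ and thus has constant diagonal. Therefore
$$\mathbb EU_{ab}=\mathbb E\langle U\Pi\rangle\qquad\text{when }\Pi\in\mathcal G,\ \Pi e_a=e_b.\tag{10}$$
In particular, $\mathbb Ev_a^2=\mathbb E\|v\|^2/(2N)$ for a covariant vector $v$.

The following lemma is proved in Appendix B.

*Lemma 1.* Uniformly in $\mu^{1/3}\le\epsilon\le\kappa$, $\alpha\in\mathcal B_\epsilon$, $k\le K$ and $a$, recursion (7) satisfies the following.

(a) If $|S|\epsilon\le1$ and $p\ge p_0$, there is $Z'\sim\mathcal N(0,(\tau_k-\sigma_0^2)I_{2|S|})$, independent of $(x_S,z_S,V)$, with $\|\omega_S^k-Z'\|_{L^p}\le Cp^c|S|\epsilon$.

(b) $r_a^k(\alpha)-r_a^k(\bar\alpha)\prec\epsilon$.

(c) $\mathbb E(r_a^k-s_a^k)^2=\tau_k+\psi_k+O_\prec(\epsilon)$.

### B. Step 2: VAMP-DU as a Perturbation of the Recursion

Now let $r^k$ be the actual output, and let $\bar r^k=r^k(\bar\alpha)$. Fix $q\ge p_0$. Put $\epsilon_0=\mu^{1/3}$ and $\epsilon_{k+1}=C_1q^{c_1}\epsilon_k$, with $C_1,c_1$ large, and assume $\epsilon_{K+1}\le\kappa$.

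Let $\mathcal E_k$ be the event that $|\hat\alpha_l-\bar\alpha_l|\le\epsilon_k$ for all $l<k$. On this event $r^k=r^k(\hat\alpha)$, where only the first $k$ coefficients matter. We prove by induction that
$$\mathbb P(\mathcal E_k^{\rm c})\le Ce^{-q}.\tag{11}$$
The case $k=0$ is trivial.

Take a grid in $\mathcal B_{\epsilon_k}$ with mesh $\epsilon_ke^{-q}$ and at most $(3e^q)^K$ points. Fix $a$ and apply Lemma 1(b) with moment order $(K+2)q$. Outside an event of probability $Ce^{-2q}$, we have $|r_a^k(\alpha)-\bar r_a^k|\le Cq^c\epsilon_k$ at every grid point.

Let $\tilde\alpha$ be $\hat\alpha$ rounded to the grid. Since $\hat\alpha$ is invariant under $\mathcal G$, the vector $\mathbf 1_{\mathcal E_k}(r^k(\hat\alpha)-r^k(\tilde\alpha))$ is covariant. By (9) and (10), each of its coordinates has second moment at most $C\epsilon_k^2e^{-2q}$. Chebyshev's inequality now gives
$$\mathbb P\big(\mathcal E_k,\ |r_a^k-\bar r_a^k|>\epsilon'\big)\le Ce^{-2q},\qquad\epsilon'=Cq^c\epsilon_k.\tag{12}$$

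Let $\Phi(t)=\frac1{2N}\#\{a:|\bar r_a^k|>t\}$. For each fixed $t$, with constants independent of $t$,
$$\Phi(t)=\mathbb P(|\mathsf R_k|>t)+O_\prec(\epsilon_0).\tag{13}$$
To see this, bound the indicator above and below by ramps of width $\epsilon_0$. The expectation of each ramp is given, up to $O_\prec(\epsilon_0)$, by Lemma 1(a) with $p=p_0$ and the bounded density of $\mathsf R_k$. Its empirical average has gradient $O_\prec(N^{-1/2}/\epsilon_0)$, and $N^{-1/2}/\epsilon_0\le\epsilon_0$. Fact 1 then gives (13).

By (12) and Markov's inequality, on $\mathcal E_k$ and outside an event of probability $Ce^{-q}$, at most a fraction $e^{-q}\le\mu$ of the coordinates have $|r_a^k-\bar r_a^k|>\epsilon'$. Also $|\theta_k-\bar\theta_k|\le\epsilon'$ on $\mathcal E_k$. Hence
$$\Phi(\bar\theta_k+2\epsilon')-\mu\le\hat\alpha_k\le\Phi(\bar\theta_k-2\epsilon')+\mu.$$
Together with (13), this proves (11) for $k+1$.

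Finally, apply Lemma 1(a) with $\alpha=\bar\alpha$, $\epsilon=\epsilon_0$ and moment order $q$. The vector $Z=z_S+Z'$ has the required law and independence, and $\bar r_S^k-x_S-Z=\bar\omega_S^k-Z'$. Sum (12) over the $2|S|\le2e^q$ coordinates of $S$ and use (11). This gives
$$\mathbb P\big(\|w_S^k-Z\|>Cq^c|S|\mu^{1/3}\big)\le C_2e^{-q}$$
for a constant $C_2\ge1$. Take $q=p+\ln C_2$. For large enough $C$ and $c$, the hypothesis $\Delta\le1$ guarantees $\epsilon_{K+1}\le\kappa$. This proves Theorem 1. □

*Corollary 1.* Consider partial Fourier matrices with $N\to\infty$ and $M/N\ge c_0$. Fix the noise level, the network parameters and a scene law satisfying (A1) with $\mathbb P(x_i\ne0)>0$. The Lévy–Prokhorov distance between the law of $w_i^k$ and $\mathcal{CN}(0,2\tau_k)$ tends to zero for all $0\le k\le K$ if and only if $\mathrm{PSL}\to0$.

*Proof.* Sufficiency is Theorem 1 with $p=p_0$.

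For necessity, use $w^0=-W_0x+B_0n$ and $W_0=I-(N/M)H$. Row $i$ of $W_0$ has an entry of modulus PSL. If PSL does not tend to zero, pass to a subsequence along which this entry tends to some $\eta\ne0$ and $\tau_0$ converges. The remaining part of $w_i^0$ is independent of the corresponding cell and has bounded variance. Thus a Gaussian limit would have $-\eta x_1$ as an independent summand. By Cramér's decomposition theorem, independent summands of a Gaussian are Gaussian. This is impossible, since $x_1$ is bounded and nonconstant. □

## IV. PROPOSAL AND ANALYSIS OF THE DETECTOR

### A. Detection Rule

We use a variant of the residual-based variance estimate of [19]. At the last layer, compute
$$\hat\tau=\frac{\langle W_K^2\rangle\,\|r^K-s^K\|^2/(2N)+\sigma^2\langle B_KB_K^\top\rangle}{1+\langle W_K^2\rangle}.$$
Declare a target in cell $i$ when
$$|r_i^K|>\sqrt{2\hat\tau\ln(1/P_{\rm fa})}.\tag{14}$$
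This is the threshold formula of PCRD with a different variance estimate. Unlike PCRD, it uses the noise power.

### B. Analysis of the Detector

*Theorem 2.* Assume (A1), (A2) and $\rho:=\mathbb P(x_i\ne0)\le1-c_0$. For each $m\ge1$ there is a constant $C_m$, which depends on $m$ and on the same parameters as $C$, such that every set $S$ of $m$ cells satisfies
$$\left|\frac{\mathbb P(\text{(14) holds for all }i\in S\mid x_S=0)}{P_{\rm fa}^{\,m}}-1\right|\le C_m\,\mu^{1/3}\Big(2+\ln\frac1{\mu P_{\rm fa}}\Big)^{c},\tag{15}$$
whenever $P_{\rm fa}\in(0,1)$ and the right side is at most $1$.

Suppose further that $N\to\infty$, $\mu(\ln N)^{3c}\to0$ and $N(1-\rho)P_{\rm fa}\to\lambda\in(0,\infty)$. Then the number of false alarms converges in law to a Poisson variable with mean $\lambda$.

*Proof.* The variable $\|\bar r^K-\bar s^K\|^2/(2N)$ has gradient $O_\prec(N^{-1/2})$. By Fact 1 and Lemma 1(c), it equals $\tau_K+\psi_K+O_\prec(\mu^{1/3})$. Substituting $\tau_K+\psi_K$ and the barred matrices into $\hat\tau$ gives exactly $\tau_K$, by (5). Hence (9) and (11) give
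$$\mathbb P\big(|\hat\tau-\tau_K|>Cp^c\mu^{1/3}\big)\le e^{-p}\tag{16}$$
for $p$ in the range of Theorem 1.

Put $t=\ln(1/P_{\rm fa})$, $p=p_0+mt$ and $\delta=C_mp^c\mu^{1/3}$. Given $x_S=0$, the exceptional events in (6) and (16) have total probability at most $2c_0^{-m}\mu P_{\rm fa}^m$. Outside them, the event in (15) lies between the two events
$$\big\{|Z_i|/\sqrt{2\tau_K}>\sqrt t\pm\delta(1+\sqrt t)\ \text{ for all }i\in S\big\}.$$
These are independent of $x_S$ and have probabilities
$$\exp\!\big(-m(\sqrt t\pm\delta(1+\sqrt t))_+^2\big)=P_{\rm fa}^m\exp\!\big(O(m\delta(1+t))\big).$$
Enlarging $C_m$ and $c$ proves (15).

Under the further assumptions, $\ln(1/(\mu P_{\rm fa}))=O(\ln N)$, so the right side of (15) tends to zero. The $m$-th factorial moment of the number of false alarms is then
$$N(N-1)\cdots(N-m+1)(1-\rho)^mP_{\rm fa}^m(1+o(1))\to\lambda^m.$$
The method of moments gives the Poisson limit. □

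For example, choose $M\ge c_0N$ frequencies uniformly at random and then keep them fixed. By Hoeffding's inequality and a union bound, $\mathrm{PSL}=O(\sqrt{\ln N/N})$ for all but a fraction $1/N$ of the choices. For each such matrix and polynomially small $P_{\rm fa}$, the relative error in (15) is at most $N^{-1/6}$ times a power of $\ln N$. It tends to zero uniformly over $P_{\rm fa}\ge\exp(-N^{1/(7c)})$.

The proof applies to any variance estimate satisfying (16). We do not claim (16) for the iterative estimate of PCRD.

## V. CONCLUSION

We have strengthened the Gaussianity theorem for VAMP-DU from a limit of empirical distributions to a finite-sample statement about each cell, valid for deterministic Fourier matrices. It gives false alarm control in relative error and the limiting law of the false alarm count.

The probabilities are averaged over a random scene satisfying (A1), which is more than the limiting SE for Haar matrices requires. The depth is fixed, and the exponent $1/3$ is not claimed to be optimal. The constants grow quickly with the depth and the signal-to-noise ratio, so the bounds are not numerical guarantees at small $N$.

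## APPENDIX A

We collect four standard tools. Functions of $(\zeta,V)$ are differentiated in the metric $\|\dot\zeta\|^2+N\|\dot V\|_F^2$, with $V$ held constant in case (F). We write $|\nabla F|$ for the operator norm of the differential, and $\partial F$ for the gradient in $\zeta$ alone.

In a unit direction, a bounded function of $H$ has derivative of norm at most $CN^{-1/2}\le C\mu$. Thus (7) gives
$$|\nabla r^k|+|\nabla s^k|\le C(1+\|\zeta\|/\sqrt N)\prec1.\tag{17}$$

*Fact 1.* For locally Lipschitz scalar $F$ and $p\ge2$,
$$\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\||\nabla F|\|_{L^p}.$$

Indeed, in this metric the Gaussian measure and the Haar measure [20] satisfy logarithmic Sobolev inequalities with absolute constants. So does their product, and the moment bound follows by [21].

*Fact 2* (see [22]). Let $\mathsf P_tF(\zeta)=\mathbb E'F(e^{-t}\zeta+\sqrt{1-e^{-2t}}\,\zeta')$, where $\zeta'$ is an independent copy of $\zeta$. Let $\mathcal RF=\int_0^\infty e^{-t}\mathsf P_t\partial F\,dt$. For Lipschitz functions $F,\tilde F$ of $\zeta$, $p\ge2$ and $0<t\le\infty$,
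$$\operatorname{Cov}(F,\tilde F)=\mathbb E[\mathcal RF\cdot\partial\tilde F],\qquad\partial\mathsf P_tF=e^{-t}\mathsf P_t\partial F,\tag{18}$$
$$\|F-\mathsf P_tF\|_{L^p}\le C\sqrt{p\min(t,1)}\,\|\partial F\|_{L^p},\qquad\|\partial\mathsf P_tF\|_{L^2}\le t^{-1/2}\|F\|_{L^2}.\tag{19}$$

The first bound in (19) is the Maurey–Pisier argument: differentiate along $\zeta\cos\phi+\zeta'\sin\phi$. The second follows from the Hermite expansion. We use these statements conditionally on $V$, and also for subsets of the coordinates of $\zeta$.

*Fact 3* (a form of the bound in [17]). Let $F$ be a centered Lipschitz vector function of a standard Gaussian vector, and let $\Gamma_{ab}=\mathcal RF_a\cdot\partial F_b$. For $\tau>0$ and $p\ge2$, the $p$-Wasserstein distance satisfies
$$\mathcal W_p\big(F,\mathcal N(0,\tau I)\big)\le\sqrt{p/\tau}\,\big\|\|\Gamma-\tau I\|_F\big\|_{L^p}.$$

To check this, take an independent $Z\sim\mathcal N(0,\tau I)$ and set $F_\phi=F\cos\phi+Z\sin\phi$. By (18) and integration by parts in $Z$,
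$$\mathbb E[\dot F_\phi\mid F_\phi]=\cos\phi\ \mathbb E[(I-\Gamma/\tau)Z\mid F_\phi].$$
The distance is at most the integral over $[0,\pi/2]$ of the $L^p$ norm of this velocity field [23, Theorem 8.3.1]. Now use $\|QZ\|_{L^p}\le\sqrt{p\tau}\|Q\|_F$ for fixed $Q$.

*Fact 4* (a flow construction as in [24]). The map $\Psi$ of Section III-A exists.

For $t\in[0,1]$ and $v\in\mathbb R^2$, let $b_t(v)=\mathbb E[x_1\mid tx_1+z_1=v]$. The conditional law is an exponential family in $v$ with bounded sufficient statistic $tx_1/\sigma_0^2$. Hence $b_t$ and its first two derivatives are bounded by $C$.

The laws of $tx_1+z_1$ solve the continuity equation with velocity $b_t$. By uniqueness for Lipschitz fields, the time-one flow carries the law of $z_1$ to that of $x_1+z_1$. Grönwall's inequality bounds its first two derivatives, and (A1) shows that it commutes with $j$. Let $\Psi(v)$ be this flow evaluated at $\sigma_0v$.

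## APPENDIX B

We prove Lemma 1 after two lemmas on the Jacobian of (7). Fix $\epsilon$ and $\alpha\in\mathcal B_\epsilon$.

### A. Products with Lipschitz Diagonal Factors

Call $Q=\varphi(H)$ *diffuse* if $|\varphi|\le C$ and $\max_{a,b}|Q_{ab}|\prec\mu$. If $Q$ is a polynomial of degree at most two in $R_\nu$ with bounded coefficients, then $Q-\langle Q\rangle I$ is diffuse. In case (F) this follows from (2) and the constant diagonal of $Q$. In case (H) it follows from $\mathbb EQ=\langle Q\rangle I$ and Fact 1. By (8), the matrices $W_k$, $W_k^2-\langle W_k^2\rangle I$ and $G_k^2-\langle G_k^2\rangle I$ are therefore diffuse.

For $0<\delta\le1$, a *$\delta$-factor* is a matrix $X=\operatorname{diag}(\chi(r^l))$ with $\chi$ even and
$$|\chi|\le C,\qquad\operatorname{Lip}(\chi)\le C/\delta,\qquad\mathbb E\chi(r_a^l)^2\prec\delta.$$
It is *centered* if $\mathbb E\chi(r_a^l)=0$. By symmetry, these expectations do not depend on $a$.

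A *word* is a product $U=Q_0X_1Q_1\cdots X_mQ_m$, with $0\le m\le K$, of diffuse matrices and centered factors. Its *weight* $\delta_U$ is the product of the scales $\delta$ of its factors. Words are covariant and have norm at most $C$. The transpose of a word is a word.

*Lemma 2.* Let $U$ be a word, $X$ a $\delta$-factor (not necessarily centered), $v$ a row of $UX$, and $\ell=\mu/(\delta_U\delta)$. Then
$$|\nabla v|\prec\ell,\qquad\|v\|_\infty\prec\ell,\qquad\|v\|\prec\sqrt{\delta_U\delta}+\ell.$$

*Proof.* We first prove the first two bounds for $X=I$ and $\delta=1$, by induction on $m$. The case $m=0$ follows from the definition of a diffuse matrix and the remark before (17). Let $m\ge1$ and $v=e_a^\top U$.

*Gradient.* Differentiate $v$ in a unit direction. Terms in which some $Q_l$ is differentiated have norm at most $C\mu$. If $X_l$ has scale $\delta_l$, the term containing $\dot X_l$ has norm at most
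$$C\,\|e_a^\top Q_0X_1\cdots Q_{l-1}\|_\infty\,\|\dot X_l\|_F\prec\frac{\mu}{\delta_1\cdots\delta_{l-1}}\cdot\frac1{\delta_l}\le\ell,$$
by the induction hypothesis and (17). Thus $|\nabla v|\prec\ell$.

*Single entries.* Write $U=Q_0X_1U'$. By (10) and cyclicity of the trace,
$$\mathbb EU_{ab}=\frac1{2N}\sum_{b'}\mathbb E\big[(X_1)_{b'b'}\,(U'\Pi Q_0)_{b'b'}\big].$$
In each summand, the first factor is bounded and centered. The second has gradient $O_\prec(\ell)$ by induction, so it is within $O_\prec(\ell)$ of its mean by Fact 1. Hence $\mathbb EU_{ab}\prec\ell$. Applying Fact 1 again gives $U_{ab}\prec\ell$.

*Largest entry.* We have $\sum_b\mathbb EU_{ab}^2\le C$. Partition the indices $b$ greedily, closing a block as soon as its total second moment exceeds $\ell^2$. There are at most $C\mu^{-2}$ blocks, each with total second moment $O_\prec(\ell^2)$. By Fact 1, the Euclidean norm of $v$ on each block is $O_\prec(\ell)$. Taking the maximum over blocks gives $\|v\|_\infty\prec\ell$ and closes the induction.

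For general $X$, the sup-norm bound follows from $\|X\|\le C$, and the gradient calculation has one more term of the same form.

*Euclidean norm.* Put $\mathfrak n(U)=(\mathbb E\langle UU^\top\rangle)^{1/2}$. By (10), this is the $L^2$ norm of every row and every column of a covariant matrix $U$. The gradient bound for $U^\top$ and Fact 1 give $\|Ue_b\|\le\mathfrak n(U)+O_\prec(\mu/\delta_U)$. Consequently,
$$\mathfrak n(UX)=\|X_{bb}\,Ue_b\|_{L^2}\prec\sqrt\delta\,\mathfrak n(U)+\mu/\delta_U.$$
Since $\mathfrak n(UXQ)\le C\mathfrak n(UX)$ for diffuse $Q$, induction gives $\mathfrak n(UX)\prec\sqrt{\delta_U\delta}+\ell$. Fact 1 applied to $\|v\|$ finishes the proof. □

### B. The Jacobian of the Network

Call a random vector $v$ *steady* if $v=v'+v''$, with $v'$ locally Lipschitz and
$$\|v'\|\prec1,\qquad|\nabla v'|\prec\epsilon,\qquad\|v''\|\prec\epsilon.$$
Steadiness is preserved by sums of boundedly many terms and by deleting coordinates. By Jensen's inequality, it is also preserved by $\mathsf P_t$ and $\int_0^\infty e^{-t}\mathsf P_t\,dt$, acting on any subset of the Gaussian variables. For steady $v$ and $\tilde v$, Fact 1 gives
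$$v\cdot\tilde v-\mathbb E[v\cdot\tilde v]\prec\epsilon,\qquad\|v\|-\mathbb E\|v\|\prec\epsilon.\tag{20}$$

*Lemma 3.* Suppose that, for all $l<k$ and all intervals $J$,
$$\mathbb P(r_a^l\in J)\prec|J|+\epsilon^2,\qquad\mathbb Ef_l'(r_a^l)\prec\epsilon.\tag{21}$$
Let $Y=(Qu^k+Q'h)_b$, where $Q$ is diffuse and $Q'$ is a bounded function of $H$. Then:

(i) $\partial Y$ is steady;

(ii) the derivative of $Y$ in any coordinate of $\xi$ or $g$ is $O_\prec(\epsilon)$;

(iii) $\mathbb E[u_a^kY]\prec\epsilon$ for every $a$.

*Proof.* Let $D_l=\operatorname{diag}(f_l'(r^l))$ and $D_{-1}=0$, where
$$f_l'(t)=\frac{\mathbf 1\{|t|>\theta_l\}-\alpha_l}{1-\alpha_l}.$$
Put $T_k=Q$ and $T_l=QD_{k-1}W_{k-1}\cdots D_lW_l$ for $l<k$. For fixed $V$, the chain rule gives, almost everywhere,
$$Q\dot u^k=\sum_{l=0}^kT_l\big[(D_{l-1}-I)\dot\xi+D_{l-1}G_{l-1}\dot h\big].\tag{22}$$

The factors $D_l$ are discontinuous, so we split them dyadically. Let $L=\lfloor\log_2\epsilon^{-2}\rfloor\le Cp_0$. For $0\le d\le L$, let $\phi_d(t)=\min\{1,2^d(|t|-\theta_l)_+\}$, and let $\phi_{-1}=0$. Let $X_l^{(d)}$ be $\operatorname{diag}((\phi_d-\phi_{d-1})(r^l))/(1-\alpha_l)$ minus its mean. By (21), this is a centered $2^{-d}$-factor. Define the remainder by
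$$D_l=X_l^{(0)}+\dots+X_l^{(d)}+E_l^{(d)}.\tag{23}$$

The function $\mathbf 1\{|t|>\theta_l\}-\phi_d(t)$ lies between $0$ and an even Lipschitz bump $\chi_d\le1$, with slope at most $2^d$, supported within $2^{1-d}$ of $\pm\theta_l$. Hence, entrywise,
$$|E_l^{(d)}|\le\tilde X_l^{(d)}+|\mathbb Ef_l'(r_a^l)|\,I,\tag{24}$$
where $\tilde X_l^{(d)}=C\operatorname{diag}(\chi_d(r^l)+\mathbb E\chi_d(r_a^l))$ is a $2^{-d}$-factor by (21).

We now expand $T_l$ or $T_lD_{l-1}$ from left to right, truncating as in Smolyak's sparse grids [25]. When the levels already chosen sum to $d'$, we use (23) with $d=L-d'$ for the next diagonal factor. We stop expanding a term once it contains a remainder. This produces at most $Cp_0^c$ terms, of two kinds.

A term without a remainder is a word, or a word times a factor, of total weight at least $2^{-L}$. By Lemma 2, its rows have gradient and sup-norm $O_\prec(\mu2^L)$. Here $\mu2^L\le\mu/\epsilon^2\le\epsilon$.

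A term with a remainder is $UE^{(d)}$ times a matrix of norm at most $C$, where $U$ is a word and $\delta_U2^{-d}=2^{-L}$. By (24), (21) and Lemma 2, its rows have norm
$$O_\prec\big(2^{-L/2}+\mu2^L+\epsilon\big)=O_\prec(\epsilon).$$

Thus every row of $T_l$ and $T_lD_{l-1}$ is steady, with a decomposition that also has $\|v'\|_\infty\prec\epsilon$. Now $\dot\xi=\Psi'(g)\dot g$, where $\Psi'(g)$ is block diagonal with bounded Lipschitz $2\times2$ blocks. So (22) gives (ii). It also gives (i), because
$$|\nabla(v'\Psi'(g))|\le C|\nabla v'|+C\|v'\|_\infty,\qquad|\nabla(v'G_l)|\le C|\nabla v'|+C\mu\|v'\|,$$
and the rows of $Q'$ are steady.

For (iii), $Y$ is odd in $\zeta$, so (18) gives
$$\mathbb E[u_a^kY]=\mathbb E\big[f_{k-1}'(r_a^{k-1})\,\partial\omega_a^{k-1}\cdot\mathcal RY\big]+\mathbb E\big[(f_{k-1}'(r_a^{k-1})-1)\,\partial\xi_a\cdot\mathcal RY\big].$$
The first term is absent when $k=0$. Otherwise, (i) at layers $k-1$ and $k$, together with (20), shows that its inner product is within $O_\prec(\epsilon)$ of a bounded constant. This term is therefore $O_\prec(\epsilon)$ by (21). In the second term, $\partial\xi_a$ is bounded and supported on two coordinates of $g$. That term is $O_\prec(\epsilon)$ by (ii). □

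### C. Proof of Lemma 1

We prove part (a) and (21) together by induction on $k$. Assume both for all earlier layers. Then Lemma 3 applies at layer $k$, in particular to $Y=\omega_a^k$. We omit the layer index $k$ where possible, and put $\tau'=\tau_k-\sigma_0^2\ge\sigma^2/2$.

*1) Small intervals.* Let $\varphi(t)=|J\cap(-\infty,t]|$, and let $\iota$ be the derivative of $\omega_a$ in $\xi_a$. By Lemma 3(ii), $\iota\prec\epsilon$. Gaussian integration by parts in $z_a$ gives
$$\mathbb E[\mathbf 1_J(r_a)(1+\iota)]=\sigma_0^{-2}\,\mathbb E[z_a\varphi(r_a)]\le|J|/\sigma_0.$$
Since $\mathbf 1_J|\iota|\le(\mathbf 1_J+\iota^2)/2$, we get $\mathbb P(r_a\in J)\le2|J|/\sigma_0+\mathbb E\iota^2$. This is the first half of (21) at layer $k$.

*2) Covariance of $u$.* We claim that
$$\mathbb Eu_au_b=(\psi_k+\sigma_0^2)\mathbf 1_{a=b}+O_\prec(\epsilon).\tag{25}$$
For $k=0$ this is exact, since $u=-\xi$. For $k\ge1$, apply part (a) at layer $k-1$ to the cells containing $a$ and $b$. Up to $O_\prec(\epsilon)$ in $L^2$, it replaces $u_a$ by
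$$\tilde u_a=\bar f_{k-1}(x_a+z_a+Z_a')-x_a-z_a,$$
and likewise for $b$. In different cells these variables are independent and centered. Within a cell they are uncorrelated, by invariance under $j$. Finally,
$$\mathbb E\tilde u_a^2=\psi_k+\sigma_0^2-2\sigma_0^2\,\mathbb E\bar f_{k-1}'(\mathsf R_{k-1})=\psi_k+\sigma_0^2.$$

*3) Covariance of $\omega$.* We claim that
$$\mathbb E\omega_a\omega_b=\tau'\mathbf 1_{a=b}+O_\prec(\epsilon).\tag{26}$$
In case (H), changing the sign of one cell is also a symmetry. The covariance therefore vanishes when $a,b$ are in different cells.

In every other situation, the element $\Pi\in\mathcal G$ with $\Pi e_a=e_b$ commutes with $H$. Apply (10) to $\omega\omega^\top$, move $W$ and $G$ around the trace, and apply (10) again. This gives
$$\mathbb E\omega_a\omega_b=\mathbb E[u_a(W^2u)_b]+\mathbb E[u_a(WGh)_b]+\mathbb E[(WGh)_au_b]+\mathbb E(G^2)_{ab}.$$
By Lemma 3(iii), the two middle terms are $O_\prec(\epsilon)$, and $W^2$ can be replaced by $\langle W^2\rangle I$ at the same cost. The last term is $\langle G^2\rangle\mathbf 1_{a=b}+O_\prec(\mu)$. By (8) and $\langle W\rangle=0$,
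$$\langle W^2\rangle(\psi_k+\sigma_0^2)+\langle G^2\rangle=\langle W^2\rangle\psi_k+\sigma^2\langle BB^\top\rangle-\sigma_0^2=\tau'+O(\epsilon).$$
Together with (25), this proves (26).

*4) Gaussian coupling.* Condition on $\mathcal F=\sigma(x_S,z_S,V)$. The coordinates of $\zeta$ other than $g_S$ remain standard Gaussian.

The mean $m_a=\mathbb E[\omega_a\mid\mathcal F]$ is a function of $(g_S,V)$ that is odd in $g_S$. Its gradient in $g_S$ is $O_\prec(\sqrt{|S|}\epsilon)$ by Lemma 3(ii). Thus (19) with $t=\infty$ gives $m_a\prec\sqrt{|S|}\epsilon$, and so $\|m_S\|\prec|S|\epsilon$.

Let $\Gamma$ be the matrix of Fact 3 for $\omega_S-m_S$, formed in the remaining Gaussian coordinates. Each entry is an inner product of steady vectors. By (18), $\mathbb E\Gamma_{ab}=\mathbb E\omega_a\omega_b-\mathbb Em_am_b$. Hence (20) and (26) give
$$\Gamma_{ab}-\tau'\mathbf 1_{a=b}\prec\epsilon+|S|\epsilon^2\le2\epsilon,\qquad\|\Gamma-\tau'I\|_F\prec|S|\epsilon.$$
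Apply Fact 3 conditionally on $\mathcal F$, and select the optimal couplings measurably [26, Corollary 5.22]. The resulting $Z'$ has conditional law $\mathcal N(0,\tau'I)$, so it is independent of $\mathcal F$. This proves (a) at layer $k$.

*5) Centering.* Let $k<K$, and use (a) with one cell and $p=p_0$. Since $\mathsf R_k$ has bounded density, $e^{-p_0}\le\epsilon$ and $|\theta_k-\bar\theta_k|\le C\epsilon$, we obtain
$$\mathbb P(|r_a|>\theta_k)=\bar\alpha_k+O_\prec(\epsilon).$$
As $|\alpha_k-\bar\alpha_k|\le\epsilon$, the second half of (21) follows. The induction is complete.

*6) Part (b).* Let $F=\omega_a(\alpha)-\omega_a(\bar\alpha)$. This function is odd, and $\partial F$ is steady. By (9) and (10), $\|F\|_{L^2}\le C\epsilon$. For $0<t\le1$, the vector $\partial\mathsf P_tF$ is steady, so (19) and (20) give
$$\|\partial\mathsf P_tF\|\prec\epsilon/\sqrt t.$$
With $t_d=2^{-d}$ and $\mathsf P_\infty F=0$, write
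$$F=(F-\mathsf P_{t_L}F)+\sum_{d=1}^L(I-\mathsf P_{t_d})\mathsf P_{t_d}F+(I-\mathsf P_\infty)\mathsf P_1F.$$
By (19), the first term is $O_\prec(2^{-L/2})=O_\prec(\epsilon)$, and each of the other $L+1$ terms is $O_\prec(\epsilon)$. Hence $F\prec\epsilon$.

*7) Part (c).* We have $r-s=\omega-u$, and $\mathbb Eu_a\omega_a\prec\epsilon$ by Lemma 3(iii). Adding (25) and (26) with $a=b$ gives (c). □
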